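# A short proof of the complexity theorem for the Multilevel Monte Carlo Maximum Entropy method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the error-versus-cost theorem of Bierig and Chernov for the Multilevel Monte Carlo Maximum Entropy method. The target density lives on a compact interval, and its logarithm is analytic or has Sobolev regularity $s\ge1$ there (the original theorem requires $s>1$). The assumptions on the accuracy and cost of the samples are unchanged. One scalar inequality replaces the information projection and its local stability theory, and yields both the existence of the Maximum Entropy solution and its error bound.

*Keywords:* Multilevel Monte Carlo method, Maximum Entropy method, Kullback–Leibler divergence, moment matching, Young's inequality

*2010 MSC:* 65C05, 62G07, 41A10

## 1. Introduction

The Multilevel Monte Carlo (MLMC) method [1, 2, 3] estimates expectations by combining many cheap, coarse samples with a few expensive, accurate ones. The Maximum Entropy method [4] turns finitely many polynomial moments into a probability density whose logarithm is a polynomial. Bierig and Chernov [5] coupled the two methods. Their main result [5, Theorem 5] gives the sampling cost at which a smooth positive density $\rho$ is recovered with Kullback–Leibler error below $\varepsilon$ and failure probability at most $p$.

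The difficulty is that the density depends nonlinearly on the moments, and need not exist if the moments are inexact. The proof in [5] handles this with the theory of Barron and Sheu [6]. It introduces the Maximum Entropy density $\rho_R$ for the first $R$ exact moments and splits the error by a Pythagorean identity. It then invokes a local existence and stability result near $\rho_R$ [6, Lemma 5]. The constant in that result grows exponentially with $\|\ln\rho_R\|_{L^\infty}$, so a further argument, from [6, Theorem 3], is needed to bound this norm uniformly in $R$. The same scheme is used for multivariate densities in [7]. Related analyses of maximum likelihood estimators, such as [8, 9], also confine the estimator to a neighbourhood in which the Hessian is controlled.

The purpose of this paper is to remove these steps. We represent the moment errors by a polynomial $\eta$. If $|\eta|\le\rho/2$, a scalar inequality bounds the dual functional of the Maximum Entropy problem above and below by multiples of the Kullback–Leibler error, up to a term quadratic in $\eta$. These bounds hold on the whole polynomial space, so existence and the error estimate follow at once.

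The ingredients have precedents. The dual functional is classical [10], and its unnormalized form appears in [11]. Dudík, Phillips and Schapire [12] bound the error of regularized Maximum Entropy estimates by comparing the dual minimizer with an arbitrary competitor. Absorbing a noise term by convex conjugation is a standard device for oracle inequalities [13, Chapter 6]. The mean square error bound and the use of Markov's inequality follow [5], and the sample sizes are the usual ones [1, 3]. Our contribution is to apply the conjugation pointwise, before integration, which makes localization unnecessary. We are not aware of an earlier statement of the resulting Theorem 1.

Section 2 describes the method. Section 3 contains the deterministic error analysis, and Section 4 states and proves the complexity theorem. No result of [5] or [6] is used. We take for granted only textbook facts on Fourier series, Sobolev spaces and Legendre polynomials.

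We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $\varepsilon$, $p$ and all degrees, levels and sample sizes. We write $A\sim B$ if $A\lesssim B\lesssim A$. Integrals without limits are taken over $I=[-1,1]$, and $\|\cdot\|$ is the norm of $L^2(I)$.

## 2. Preliminaries

Let $X$ be a random variable with values in $I$ and density $\rho$. Let $\mathcal P_R$ be the space of polynomials of degree at most $R$, and let $P_0,P_1,\dots$ be the orthonormal Legendre polynomials. They satisfy $|P_k|\le(k+\frac12)^{1/2}$ on $I$ [14, Section 7.21]. The moments of $X$ are
$$\mu_k=\mathbb E[P_k(X)]=\int P_k\,\rho .$$

### 2.1. Multilevel Monte Carlo method

Let $X_1,X_2,\dots$ be approximations of $X$ on the same probability space. Put
$$Y_{k,1}=P_k(X_1),\qquad Y_{k,\ell}=P_k(X_\ell)-P_k(X_{\ell-1})\quad(\ell\ge2).$$
The MLMC estimator with $L$ levels is
$$\tilde\mu_0=\mu_0,\qquad \tilde\mu_k=\sum_{\ell=1}^L E_{M_\ell}[Y_{k,\ell}]\quad(1\le k\le R), \tag{1}$$
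where $E_M$ denotes the average of $M$ independent samples. Different levels are sampled independently, and the same samples serve all $k$.

### 2.2. Maximum Entropy method

As in [5, (5)], the Maximum Entropy solution for moments $\tilde\mu_0=\mu_0,\tilde\mu_1,\dots,\tilde\mu_R$ is defined by
$$\tilde\rho_R=e^{\psi},\qquad \psi\in\mathcal P_R,\qquad \int P_k\,e^{\psi}=\tilde\mu_k\quad(0\le k\le R). \tag{2}$$
The equation for $k=0$ says that $\tilde\rho_R$ has mass one. The error is measured by $D_{\rm KL}(\rho\|\tilde\rho_R)=\int\rho\ln(\rho/\tilde\rho_R)$.

Suppose that $f:=\ln\rho$ is bounded on $I$. With $h(t):=e^t-1-t\ge0$, define
$$\mathcal D(\psi):=\int\rho\,h(\psi-f)=\int\big(e^\psi-\rho-\rho\,(\psi-f)\big). \tag{3}$$
The second expression shows that
$$\mathcal D(\psi)=D_{\rm KL}(\rho\|e^\psi)\qquad\text{whenever }\int e^\psi=1. \tag{4}$$
Finally, we collect the moment errors in the polynomial
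$$\eta:=\sum_{k=1}^R(\tilde\mu_k-\mu_k)P_k .$$
By orthonormality,
$$\int P_k\,(\rho+\eta)=\tilde\mu_k\quad(0\le k\le R),\qquad \|\eta\|^2=\sum_{k=1}^R(\tilde\mu_k-\mu_k)^2. \tag{5}$$

## 3. A priori error analysis

**Assumption 1.** *The log-density $f=\ln\rho$ satisfies one of the following conditions:*

- (S) *$f\in H^s(I)$ for some real $s\ge1$;*
- (A) *$f$ is analytic on $I$, that is, it extends holomorphically to a complex neighbourhood of $I$.*

In both cases $f$ is continuous on $I$, so $0<c_1\le\rho\le c_2$ on $I$ for some constants $c_1,c_2$. The complexity results of [5] are stated under the standing hypothesis $\ln\rho\in H^s(I)$ with $s>1$, imposed at the start of Section 4 there. Assumption 1 therefore covers all of their cases.

### 3.1. Truncation error

We measure the truncation error by $\tau_R:=\inf_{\psi\in\mathcal P_R}\mathcal D(\psi)$. The classical Chebyshev approximation suffices to bound it.

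**Lemma 1.** *Under Assumption 1, for $R\ge1$, we have $\tau_R\lesssim R^{-2s}$ in case (S), and $\tau_R\lesssim a^{-2R}$ for some $a>1$ in case (A).*

*Proof.* Expand $F(\theta):=f(\cos\theta)=\sum_{k\ge0}b_k\cos k\theta$. In case (A), $F$ is periodic and holomorphic in a strip around the real axis. Hence $|b_k|\lesssim a^{-k}$ for some $a>1$.

In case (S), we claim that $\sum_k k^{2s}b_k^2<\infty$. For smooth $f$ and an integer $m\ge1$, the derivative $F^{(m)}$ equals $(-\sin\theta)^mf^{(m)}(\cos\theta)$ plus terms $f^{(j)}(\cos\theta)$, $j<m$, multiplied by fixed trigonometric polynomials. The first term has $L^2(0,\pi)$ norm at most $\|f^{(m)}\|$, since $\sin^{2m}\theta\le\sin\theta$. The other terms, and $F$ itself, are controlled by the embedding $H^1(I)\subset L^\infty(I)$. By density, $f\mapsto F$ is bounded from $H^m(I)$ to the periodic space $H^m$. Sobolev spaces of fractional order are interpolation spaces between those of integer order [15, Chapter 1]. So the same holds for every real order $s\ge1$, which proves the claim.

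In both cases $B:=\sum_k|b_k|<\infty$, by the Cauchy–Schwarz inequality in case (S). Define $\psi\in\mathcal P_R$ by $\psi(\cos\theta)=\sum_{k\le R}b_k\cos k\theta$. Then $|\psi-f|\le B$, and Taylor's formula gives $h(t)\le\frac12e^Bt^2$ for $|t|\le B$. Therefore
$$\tau_R\le\tfrac12c_2e^B\,\|\psi-f\|^2\le\tfrac12c_2e^B\int_0^\pi\Big(\sum_{k>R}b_k\cos k\theta\Big)^2d\theta=\tfrac\pi4c_2e^B\sum_{k>R}b_k^2 ,$$
and both bounds follow. □

### 3.2. Existence and total error

The next inequality is a weak form of Young's inequality for $h$ and its convex conjugate $(1+y)\ln(1+y)-y$.

**Lemma 2.** *For $t\in\mathbb R$ and $|y|\le1$ we have $|yt|\le h(t)+y^2$.*

*Proof.* Using $e^x\ge1+x$ twice, and $1+y\ge0$, we get
$$e^t=e^ye^{t-y}\ge(1+y)e^{t-y}\ge(1+y)(1+t-y)=1+t+yt-y^2 .$$
The same holds with $-y$ in place of $y$. □

**Theorem 1.** *Let $\rho$ be a probability density on $I$ with $\ln\rho$ bounded. Let $\tilde\mu_0=\mu_0$, and let $\tilde\mu_1,\dots,\tilde\mu_R$ be real numbers such that $|\eta|\le\rho/2$ on $I$. Then (2) has exactly one solution, and*
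$$D_{\rm KL}(\rho\|\tilde\rho_R)\le3\,\tau_R+8\int\frac{\eta^2}{\rho}. \tag{6}$$

*Proof.* For $\psi\in\mathcal P_R$ let
$$J(\psi):=\mathcal D(\psi)-\int\eta\,(\psi-f)=\int e^\psi-\int(\rho+\eta)\,\psi+\text{const}.$$
This function is smooth and strictly convex. By (5), its derivative in the direction $P_k$ is $\int P_ke^\psi-\tilde\mu_k$. Thus $e^\psi$ solves (2) if and only if $\psi$ minimizes $J$, and there is at most one solution.

Apply Lemma 2 at each point of $I$ with $t=\psi-f$ and $y=2\eta/\rho$. Multiply by $\rho/2$ and integrate. With $\chi:=\int\eta^2/\rho$, this gives $\big|\int\eta\,(\psi-f)\big|\le\frac12\mathcal D(\psi)+2\chi$, that is,
$$\tfrac12\mathcal D(\psi)-2\chi\;\le\;J(\psi)\;\le\;\tfrac32\mathcal D(\psi)+2\chi\qquad\text{for all }\psi\in\mathcal P_R. \tag{7}$$

Lemma 2 with $y=1$ gives $\mathcal D(\psi)\ge\int\rho\,|\psi-f|-1$. So $J(\psi)\to\infty$ as $\psi\to\infty$ in the finite-dimensional space $\mathcal P_R$. Hence $J$ has a minimizer $\psi_*$, and $\tilde\rho_R=e^{\psi_*}$ solves (2). By (4) and (7), for every $\psi\in\mathcal P_R$,
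$$D_{\rm KL}(\rho\|\tilde\rho_R)=\mathcal D(\psi_*)\le2J(\psi_*)+4\chi\le2J(\psi)+4\chi\le3\mathcal D(\psi)+8\chi .$$
Taking the infimum over $\psi$ proves (6). □

## 4. Accuracy and cost of the multilevel estimator

The hypothesis on the samples is that of [5, Assumption 3].

**Assumption 2.** *There are positive numbers $N_\ell$ with $1<c\le N_\ell/N_{\ell-1}\le\bar c$ for $\ell\ge2$, and constants $\beta,\gamma>0$ and $\delta\ge0$, such that for all $k,\ell\ge1$*
$$\mathbb E\big[(P_k(X_\ell)-P_k(X))^2\big]\lesssim k^\delta N_\ell^{-\beta},\qquad \mathcal C_\ell\lesssim N_\ell^\gamma .$$
*Here $\mathcal C_\ell$ is the cost of one sample of $X_\ell$.*

As in [5], only the generation of samples is counted. The cost of (1) is then at most a constant times
$$W:=\sum_{\ell=1}^LM_\ell N_\ell^\gamma ,$$
and it is comparable to $W$ when $\mathcal C_\ell\sim N_\ell^\gamma$.

**Lemma 3** (cf. [5, Lemma 7]). *Under Assumptions 1 and 2 there is a constant $C_0>0$ such that the estimator (1) satisfies*
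$$\mathbb E\|\eta\|^2\le C_0R^{\delta+1}\Big(N_L^{-\beta}+\sum_{\ell=1}^L\frac{N_\ell^{-\beta}}{M_\ell}\Big).$$

*Proof.* Adding and subtracting $P_k(X)$ shows that $\mathbb E[Y_{k,\ell}^2]\lesssim k^\delta N_\ell^{-\beta}$. For $\ell\ge2$ this uses $N_{\ell-1}\ge N_\ell/\bar c$. For $\ell=1$ it uses $\mathbb E[P_k(X)^2]\le c_2$ and the fact that $N_1$ is a constant. By telescoping and independence,
$$\mathbb E\big[(\tilde\mu_k-\mu_k)^2\big]=\big(\mathbb E[P_k(X_L)-P_k(X)]\big)^2+\sum_{\ell=1}^L\frac{\operatorname{Var}[Y_{k,\ell}]}{M_\ell}\lesssim k^\delta\Big(N_L^{-\beta}+\sum_{\ell=1}^L\frac{N_\ell^{-\beta}}{M_\ell}\Big).$$
Now sum over $k=1,\dots,R$ and use (5). □

The following theorem is [5, Theorem 5], with the endpoint $s=1$ added.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\varepsilon>0$ and $p\in(0,1)$. One can choose $R$, $L$ and $M_1,\dots,M_L$ so that, with probability at least $1-p$, problem (2) with the moments (1) has a unique solution and*
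$$D_{\rm KL}(\rho\|\tilde\rho_R)<\varepsilon .$$
*Uniformly in $\varepsilon\le\frac12$ and $p$, this choice satisfies in case (S)*
$$W\sim\begin{cases}p^{-1}\varepsilon^{-1-\frac{\delta+1}{2s}},&\beta>\gamma,\\[2pt] p^{-1}\varepsilon^{-1-\frac{\delta+1}{2s}}\,(|\ln p|+|\ln\varepsilon|)^2,&\beta=\gamma,\\[2pt] p^{-\frac\gamma\beta}\,\varepsilon^{-\frac\gamma\beta-\frac{(\delta+1)\gamma}{2s\beta}},&\beta<\gamma,\end{cases} \tag{8}$$
*and in case (A)*
$$W\sim\begin{cases}p^{-1}\varepsilon^{-1}|\ln\varepsilon|^{\delta+1},&\beta>\gamma,\\[2pt] p^{-1}\varepsilon^{-1}|\ln\varepsilon|^{\delta+1}\,(|\ln p|+|\ln\varepsilon|)^2,&\beta=\gamma,\\[2pt] p^{-\frac\gamma\beta}\,\varepsilon^{-\frac\gamma\beta}\,|\ln\varepsilon|^{(\delta+1)\frac\gamma\beta},&\beta<\gamma.\end{cases} \tag{9}$$

*Proof.* We may assume $\varepsilon\le\frac12$, since the parameters for $\varepsilon=\frac12$ also serve every larger $\varepsilon$.

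*Step 1: the number of moments.* Take
$$R=\lceil K\varepsilon^{-1/(2s)}\rceil\ \text{ in case (S)},\qquad R=\lceil K|\ln\varepsilon|\rceil\ \text{ in case (A)}. \tag{10}$$
By Lemma 1, a sufficiently large constant $K$ ensures $3\tau_R\le\varepsilon/2$. In both cases $R^2\varepsilon\lesssim1$, in case (S) because $s\ge1$. So there is a constant $\kappa>0$, independent of $\varepsilon$ and $p$, with
$$16\kappa\le c_1,\qquad 16\kappa R^2\varepsilon\le c_1^2 .$$
The Cauchy–Schwarz inequality gives $|\eta|^2\le\|\eta\|^2\sum_{k=1}^R(k+\frac12)\le4R^2\|\eta\|^2$ on $I$. On the event $\|\eta\|^2<\kappa\varepsilon$ we therefore have
$$|\eta|\le\frac{c_1}2\le\frac\rho2,\qquad 8\int\frac{\eta^2}\rho<\frac{8\kappa\varepsilon}{c_1}\le\frac\varepsilon2 .$$
Theorem 1 then gives a unique solution with error below $\varepsilon$. By Markov's inequality, this event has probability at least $1-p$ provided that
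$$\mathbb E\|\eta\|^2\le\kappa\,p\,\varepsilon . \tag{11}$$

*Step 2: levels and sample sizes.* Put $Q:=R^{\delta+1}/(p\varepsilon)\ge2$. Let $L\ge1$ be the smallest level with $N_L^\beta\ge2C_0Q/\kappa$. Then $N_L^\beta\sim Q$, by minimality if $L\ge2$ and because $Q\ge2$ if $L=1$. Set
$$S:=\sum_{\ell=1}^LN_\ell^{(\gamma-\beta)/2},\qquad m_\ell:=S\,N_L^\beta\,N_\ell^{-(\beta+\gamma)/2},\qquad M_\ell:=\lceil m_\ell\rceil .$$
We have $\sum_\ell N_\ell^{-\beta}/m_\ell=N_L^{-\beta}$. Lemma 3 thus gives $\mathbb E\|\eta\|^2\le2C_0R^{\delta+1}N_L^{-\beta}\le\kappa p\varepsilon$, which is (11).

*Step 3: the cost.* Keeping only the last term of $S$ shows that $m_\ell\ge(N_L/N_\ell)^{(\beta+\gamma)/2}\ge1$. Hence $m_\ell\le M_\ell\le2m_\ell$, and
$$W\sim\sum_{\ell=1}^Lm_\ell N_\ell^\gamma=S^2N_L^\beta .$$
Since the $N_\ell$ grow geometrically, $S\sim1$ if $\beta>\gamma$, $S=L$ if $\beta=\gamma$, and $S\sim N_L^{(\gamma-\beta)/2}$ if $\beta<\gamma$. Moreover $L\sim\ln Q\sim|\ln p|+|\ln\varepsilon|$, where the second relation uses $1\le R\lesssim\varepsilon^{-1/2}$. In the three cases we obtain, respectively,
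$$W\sim Q,\qquad W\sim Q\,(|\ln p|+|\ln\varepsilon|)^2,\qquad W\sim Q^{\gamma/\beta}.$$
Inserting (10) into $Q$ gives (8) and (9). □

**Remark 1.** Step 1 applies to any estimator of the moments, so it also yields the other two complexity theorems of [5].

- For $M$ exact samples, $\mathbb E\|\eta\|^2\le c_2R/M$. Thus (11) holds with $M\sim R/(p\varepsilon)$, which gives [5, Theorem 3].
- For $M$ samples of $X_L$ alone, the computation in Lemma 3 gives $\mathbb E\|\eta\|^2\lesssim R^{\delta+1}N_L^{-\beta}+R/M$. Thus (11) holds with $N_L^\beta\sim Q$ and $M\sim R/(p\varepsilon)$. Then $MN_L^\gamma\sim Q^{\gamma/\beta}R/(p\varepsilon)$, which gives [5, Theorem 4].

## 5. Conclusions and discussion

The nonlinear part of the analysis reduces to the two-sided bound (7). The proof never constructs the density $\rho_R$ with exact moments. It needs no Pythagorean identity, no lower bound on a Hessian, and no sup-norm estimate for the logarithm of a Maximum Entropy solution. What remains is polynomial approximation of $\ln\rho$ and the usual MLMC allocation.

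The price is the factor 3 in front of $\tau_R$ in (6), where the Pythagorean identity has the factor 1. This affects no rate. Like the analysis in [5], Theorem 2 does not cover densities that vanish or jump on $I$, and the choice (10) presupposes that the regularity of $\rho$ is known.
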